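# How Nearly Sparse Is Sparse Enough? A Phase Transition in Multiple Testing with the Normal-Beta Prime Prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider simultaneous tests on $n$ normal means, a proportion $p$ of which are signals, when the null means are small (with mean square $\zeta^2$) rather than zero. We ask how large $\zeta$ can be before tests based on the normal-beta prime (NBP) prior lose the Bayes Oracle property. When the sparsity parameter is learned by marginal likelihood or hierarchical Bayes, the answer is an abrupt transition. For Cauchy tails and normal null means, the test attains the Oracle risk if $\zeta^2\log(1/p)$ has a limit below $0.8540\ldots$, and its false discovery rate tends to one if the limit is larger. The same constant governs the horseshoe and the quasi-Cauchy spike-and-slab prior. We find the critical variance for every tail parameter and every sub-Gaussian law of the null means, and we describe the critical window. Finally, we show that a slowly vanishing tail parameter restores the Oracle property for any $\zeta\to0$, and that no monotone procedure can tolerate a fixed $\zeta>0$.

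## 1. Introduction

### 1.1 Large-Scale Testing of Nearly Sparse Means

Let $X_i\sim\mathcal N(\theta_i,1)$, $i=1,\dots,n$, be independent. Theory for signal detection usually sets the uninteresting means to zero. In applications they are often merely small, so that the null statistics are slightly overdispersed [7]. The decision-theoretic framework of Bogdan et al. [3] allows for this by giving the null means a variance $\zeta^2$.

### 1.2 Scale-Mixture Shrinkage Priors

The NBP prior of Bai and Ghosh [1] is
$$
\theta_i\mid\sigma_i^2\sim\mathcal N(0,\sigma_i^2),\qquad \sigma_i^2\sim\beta'(a,b),
$$
where $a$ controls sparsity and $b$ controls the tails. With $\kappa_i=1/(1+\sigma_i^2)$, the half-thresholding rule of [4] is
$$
\text{reject } H_{0i}\ \text{ if }\ \mathbb E(1-\kappa_i\mid X)>\tfrac12. \tag{1}
$$
There are four choices of $a$ in [1]:

- a deterministic $a\asymp p$;
- the estimated sparsity (ES), $\max\{1/n,\ \#\{j:|X_j|>\sqrt{c_1\log n}\}/(c_2n)\}$, with $c_1\ge2$ and $c_2\ge1$;
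- the maximizer of the marginal likelihood over $[1/n,1]$ (REML);
- a hyperprior on $[1/n,1]$ (HB), which is the recommended default.

### 1.3 Multiple Testing Under Near Sparsity

For $\zeta=0$, the first two choices are shown in [1] to attain the Bayes Oracle risk, whatever the value of $b>1/2$. Remark 3.1 of [1] asserts that this extends to $\zeta>0$. It does extend if the data are first divided by a known $\sqrt{1+\zeta^2}$. For the tests as defined, however, it fails for every fixed $\zeta>0$ (Theorem 4.2). This raises the question of exactly how large $\zeta$ may be. Our contributions are as follows.

1. The two plug-in tests tolerate $\zeta^2\log(1/p)$ up to $(b+1)\log\log(1/p)$.
2. The REML and HB tests break down earlier, at an explicit critical variance that depends on $b$. Below it the false discovery rate (FDR) is of order $1/\log(1/p)$, and above it the FDR tends to one. This is our main result, and it covers several other standard priors.
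3. Taking $b\to0$ slowly restores optimality for any prescribed $\zeta\to0$. This cannot be improved among monotone procedures.

Section 2 describes the priors, Section 3 locates the transitions, and Section 4 treats the choice of $b$. All proofs are in the appendices.

### 1.4 Notation

We write $z=x^2/2$, $z_i=X_i^2/2$, $\lambda=\log(1/p)$ and $k=b+1/2$, and put
$$
f_0(z)=e^{-z}/\sqrt{\pi z},\qquad G(z)=e^z(1+z)^{-k}.
$$
Thus $f_0$ is the density of $z$ when $x$ is standard normal. The letters $c$ and $K$ denote positive constants that do not depend on $n$, $a$ or $z$. An event has *overwhelming probability* if it fails with probability $O(e^{-n^c})$.

## 2. The NBP Prior and Its Relatives

Put $u=1-\kappa$. We work with any family of normal scale mixtures satisfying the following condition.

**Assumption 1.** For $0<a\le1$, the prior law of $u$ consists of a possible atom at zero and the density $a\,\nu(u)\rho_a(u)$ on $(0,1)$. Here
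$$
\nu(u)=c_0u^{-\gamma}(1-u)^{b-1},\qquad b>0,\quad 0\le\gamma<2 .
$$
The factor $\rho_a(u)$ is continuous in $a$, is at least $c$ for $u\ge1/2$, and satisfies $|\rho_a(u)-1|\le K(a/u)^\delta$ for some $0<\delta<2-\gamma$.

Three examples are:

| Prior | $b$ | $\gamma$ | $\rho_a(u)$ | $\delta$ |
|---|---|---|---|---|
| NBP | any | $1$ | $u^a/\{aB(a,b)\}$ | $1/2$ |
| Horseshoe [4] with global scale $a$ | $1/2$ | $3/2$ | $u/\{u+a^2(1-u)\}$ | $1/4$ |
| Quasi-Cauchy spike-and-slab [10] with weight $a$ | $1/2$ | $0$ | $1$ | $1$ |

Let $m_a$ be the marginal density of one observation, and let $w_a(z)=\mathbb E(u\mid x,a)$ be its shrinkage weight. Define
$$
g(z)=\int_0^1\big(\sqrt{1-u}\,e^{uz}-1\big)\nu(u)\,du,\qquad T_a=\frac{ag}{1+ag},\qquad A=\frac{c_0\Gamma(k)}{\sqrt\pi}.
$$
The next result is a uniform version of the sparse approximation of McCullagh and Polson [11].

**Proposition 2.1.** *The function $g$ is increasing and bounded below, $\int gf_0=0$, and $g(z)f_0(z)\sim Az^{-b-1}$ as $z\to\infty$. There is $a_0>0$ such that, uniformly in $a\le a_0$ and $z\ge0$, we have $1+ag\asymp1+aG$ and*
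$$
\big|\log(m_a/\phi)-\log(1+ag)\big|\le Ka^\delta\min(1,aG). \tag{2}
$$
*Moreover, $\sup_z|w_a(z)-T_a(z)|\to0$ as $a\to0$.*

## 3. Multiple Testing with Nearly Sparse Means

### 3.1 Asymptotic Bayes Optimality Under Near Sparsity

Independently for each $i$, the mean $\theta_i$ is a signal drawn from $\mathcal N(0,\psi^2)$ with probability $p$. Otherwise it is a null mean distributed as $\zeta\xi$. The law of $\xi$ is fixed, $\mathbb E\xi^2=1$, and it is sub-Gaussian in the sense that
$$
M(t):=\mathbb E\cosh\big(\xi\sqrt{2t}\big)\le e^{K_0t},\qquad t\ge0 .
$$
For normal $\xi$, we have $M(t)=e^t$.

**Assumption 2.** As $n\to\infty$, $p\propto n^{-\epsilon}$ with $\epsilon\in(0,1)$, $2\lambda/\psi^2\to C\in(0,\infty)$, and $\zeta\to0$.

The conditions on $p$ and $\psi$ are those used for the adaptive test in [1]. The risk $R$ of a procedure is its expected number of misclassifications, and $R_{\rm Opt}$ is the risk of the Bayes Oracle, which knows the model. A procedure is *asymptotically Bayes optimal under sparsity* (ABOS) if $R/R_{\rm Opt}\to1$. Put $\beta=2\{1-\Phi(\sqrt C)\}$.

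**Proposition 3.1.** *Under Assumption 2, $R_{\rm Opt}\sim np(1-\beta)$.*

Thus vanishing null means cost the Oracle nothing to first order.

### 3.2 Related Work for Scale-Mixture Shrinkage Priors

The Bayes risk of rule (1) was studied in [6, 8, 1], with data-driven calibrations in [12] and higher-order comparisons in [9]. FDR results for likelihood-calibrated spike-and-slab and horseshoe priors appear in [5] and [2]. To our knowledge, all of these testing theorems take the null means to be exactly zero.

Our method of locating the fitted sparsity through the mean of the score is due to Johnstone and Silverman [10], and was adapted to the horseshoe in [14]. The score bounds in [10] already indicate that sufficiently small means are harmless, with unspecified constants. The sensitivity of multiple testing to the null variance is the subject of [7], and [13] determines when an unknown normal null can be learned well enough for FDR control. We know of no earlier determination of the breakdown point of a shrinkage test.

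### 3.3 The Plug-In Testing Rules

**Theorem 3.1.** *Suppose that Assumptions 1 and 2 hold and $\xi$ is normal. Rule (1), with a deterministic $a\asymp p$ or with the ES estimator, is ABOS if and only if*
$$
\zeta^2\lambda-(b+1)\log\lambda\to-\infty .
$$

### 3.4 The REML and Hierarchical Bayes Testing Rules

For HB we allow any hyperprior density on $[1/n,1]$ lying between $n^{-K}$ and $n^K$. This includes the uniform and truncated Cauchy densities.

For $b<1$, let $t_*$ be the unique positive solution of
$$
I(t):=\int_0^1\frac{M(ts)-1}{s^{b+1}}\,ds=\frac1b .
$$
Define the *critical variance*
$$
v(L)=\begin{cases}t_*/L,&b<1,\\[2pt] 1/(L\log L),&b=1,\\[2pt] \dfrac{2\Gamma(b+1/2)}{\sqrt\pi\,b\,B(2-\gamma,b-1)}\,L^{-b},&b>1.\end{cases}
$$
Let $S(r)=I(rt_*)-1/b$ if $b<1$, and $S(r)=(r-1)/b$ if $b\ge1$. In both cases $S$ is increasing and $S(1)=0$. Put $\bar b=\max(b,1)$.

**Theorem 3.2.** *Suppose that Assumptions 1 and 2 hold and $\zeta^2/v(\lambda)\to r\in[0,\infty]$. The following statements hold for both the REML and HB tests.*

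*(i) If $r<1$, the test is ABOS. With $t=\lim\zeta^2\lambda$,*
$$
\mathrm{FDR}\sim\frac{M(t)}{|S(r)|\,\log(1/p)} .
$$

*(ii) If $r>1$, then $\mathrm{FDR}\to1$ and*
$$
R/R_{\rm Opt}=(1/p)^{\,1-r^{-1/\bar b}+o(1)} .
$$
*The expected number of false rejections is $n\exp\{-(1+o(1))L_*\}$, where $v(L_*)=\zeta^2$.*

For normal $\xi$ and $b<1$, the equation for $t_*$ reads
$$
\sum_{j\ge1}\frac{t^j}{j!\,(j-b)}=\frac1b,\qquad\text{that is,}\qquad {}_1F_1(-b;1-b;t)=0 .
$$
At $b=1/2$ its root is $0.8540\ldots$, which gives the following.

**Corollary 3.2.1.** *Let the null means be normal, and use the NBP prior with $b=1/2$, the horseshoe, or the quasi-Cauchy spike-and-slab prior. The REML and HB tests are ABOS if $\lim\zeta^2\log(1/p)<t_*=0.8540\ldots$. If the limit exceeds $t_*$, their FDR tends to one, and they make $n\exp\{-(t_*+o(1))/\zeta^2\}$ false rejections on average.*

The estimates in the proof are uniform for $b$ in compact subsets of $(0,1)$, so the corollary also covers the default $b=1/2+1/n$ of [1].

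The transition has a simple explanation. Under exact zeros, the score for $a$ has a negative mean of order $\{\log(1/a)\}^{-b}$, and this weak drift is all that keeps the fitted sparsity small. Small null means add a positive drift. Once the positive drift wins, the likelihood raises $a$ to a level that no longer depends on the signals.

At the critical point of Corollary 3.2.1, null tail probabilities at the threshold are inflated only by the factor $e^{t_*}\approx2.35$. A plug-in test is still ABOS under this inflation, by Theorem 3.1. The collapse is therefore caused by the feedback through $a$.

We next treat the remaining case $r=1$. Let $\mathbb E_0$ denote expectation for a null observation, and put $\Psi(a)=\mathbb E_0\{g/(1+ag)\}$.

**Theorem 3.3.** *In the setting of Theorem 3.2, let $r=1$ and $t=\lim\zeta^2\lambda$. Put*
$$
h_n=AM(t)\lambda^{-b-1},\qquad \omega_n=\Psi(\beta p/h_n)/h_n .
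$$
*If $\omega_n\to\omega\in[-\infty,\infty]$, let $y\in[0,\infty]$ solve $\log y-1/y=\omega$. Then, for both tests,*
$$
\mathrm{FDR}\to\frac{y}{1+y},\qquad \frac{R}{R_{\rm Opt}}\to1+\frac{\beta y}{1-\beta},
$$
*where $y/(1+y)=1$ if $y=\infty$. In particular, the tests are ABOS if and only if $\omega_n\to-\infty$. Every real $\omega$ is attained by some sequence $\zeta_n$.*

## 4. Selection of the Tail Parameter

Although $b$ does not affect the Oracle property when $\zeta=0$, it determines the tolerance to $\zeta>0$. Expanding $M$ in its power series shows that $t_*$ decreases in $b$, tends to zero as $b\uparrow1$, and tends to infinity as $b\downarrow0$. This suggests leaving the range $b>1/2$ considered in [1].

**Theorem 4.1.** *Suppose that Assumption 2 holds, and use the NBP prior with $b=b_n$ satisfying*
$$
\log\log n+\zeta^2\log n\ \ll\ \log(1/b_n)\ \ll\ \log n .
$$
*Then the REML and HB tests are ABOS.*

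A suitable $b_n$ exists for every sequence $\zeta_n\to0$. It also works for all smaller sequences, and it requires no knowledge of the law of $\xi$. For example, $b_n=e^{-\sqrt{\log n}}$ handles every $\zeta^2=o(1/\sqrt{\log n})$.

Call a procedure *monotone* if it depends only on $|X_1|,\dots,|X_n|$ and never loses a rejection when any of these values increases.

**Theorem 4.2.** *All four NBP tests are monotone. Let $p$ and $\psi$ satisfy Assumption 2, and consider any monotone procedure that is ABOS when $\zeta=0$. For normal null means with fixed $\zeta>0$, its expected number of false rejections is at least $np^{1/(1+\zeta^2)+o(1)}$. Consequently $R/R_{\rm Opt}\to\infty$.*

## 5. Concluding Remarks and Future Work

Learning the sparsity parameter from the likelihood makes half-thresholding more fragile than estimating it by a simple count. Very heavy tails remove the fragility as far as monotonicity allows. Beyond that point one needs a non-monotone device, such as the empirical null of [7].

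Our results are asymptotic on a logarithmic scale, so the constants are only rough guides for moderate $n$. We have not carried out a simulation study. Dependent null means, and joint estimation of $a$ and $b$, remain to be studied.

## Appendix A. Proofs for Section 2

**Proof of Proposition 2.1.** The ratio of the $\mathcal N(0,1+\sigma^2)$ density to $\phi$ is $\sqrt{1-u}\,e^{uz}$. Hence
$$
m_a/\phi=1+a\int\big(\sqrt{1-u}\,e^{uz}-1\big)\nu\rho_a\,du,\qquad w_a\,m_a/\phi=a\int u\sqrt{1-u}\,e^{uz}\nu\rho_a\,du .
$$
We have $g'>0$, and Watson's lemma gives $g\sim g'\sim c_0\Gamma(k)e^zz^{-k}$. Since $\gamma+\delta<2$, the same lemma gives
$$
\int\Big\{\big|\sqrt{1-u}\,e^{uz}-1\big|+u\sqrt{1-u}\,e^{uz}\Big\}u^{-\delta}\nu(u)\,du\le KG(z).
$$
As $\int Gf_0<\infty$ and $\int\sqrt{1-u}\,e^{uz}f_0\,dz=1$, Fubini's theorem yields $\int gf_0=0$.

Since $g$ is bounded below and $g\asymp G$ for large $z$, we have $1+ag\asymp1+aG$ for small $a$. Assumption 1 now gives
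$$
m_a/\phi=1+ag+O(a^{1+\delta}G),\qquad w_a=\frac{ag'+O(a^{1+\delta}G)}{1+ag+O(a^{1+\delta}G)} .
$$
The first identity proves (2). The second proves the last assertion, because $|g'-g|\le K_\eta+\eta G$ for every $\eta>0$. ∎

## Appendix B. Proofs for Sections 3.1 and 3.3

Subscripts $0$ and $1$ refer to null and signal observations, and $\mathbb E$ refers to their mixture. Under the null, $z$ has density $f_0D$, where
$$
D(z)=\mathbb E\big\{e^{-\zeta^2\xi^2/2}\cosh(\zeta\xi\sqrt{2z})\big\},\qquad \tfrac12\le D(z)\le e^{K_0\zeta^2z}. \tag{3}
$$
While $\zeta^2z$ stays bounded, Taylor expansion gives
$$
D(z)=M(\zeta^2z)+O(\zeta^2),\qquad D(z)=1+\zeta^2(z-\tfrac12)+O\{\zeta^4(1+z)^2\}. \tag{4}
$$
For a signal and any $s>0$,
$$
P_1(z>s\lambda)\to2\{1-\Phi(\sqrt{sC})\}. \tag{5}
$$
For small $a$, write $L=\log(1/a)$ and let $z_a$ solve $ag(z_a)=1$. Then $z_a=L+k\log L+O(1)$.

**Proof of Proposition 3.1.** Fix $\eta\in(0,1)$. On $\{z\le(1-\eta)\lambda\}$, (3) shows that $1-p$ times the null density exceeds $p$ times the signal density, so the Oracle accepts. On the other hand, rejecting when $z>(1+\eta)\lambda$ has Type I error $o(p)$, again by (3). Apply (5) and let $\eta\downarrow0$. ∎

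**Proof of Theorem 3.1.** We have
$$
P(|X_i|>\sqrt{c_1\log n})\asymp p,
$$
because the signals contribute order $p$ and the nulls contribute at most $n^{-1+o(1)}$. By Chernoff's bound, the ES estimator is therefore of order $p$ with overwhelming probability.

By Proposition 2.1, either rejection set then lies between two sets of the form $\{i:z_i>\lambda+k\log\lambda+O(1)\}$. The expected number of missed signals is $np(1-\beta+o(1))$ by (5). By Mills' ratio, the expected number of false rejections, divided by $np$, is of order
$$
\exp\Big\{\frac{\zeta^2}{1+\zeta^2}(\lambda+k\log\lambda)-(b+1)\log\lambda\Big\}.
$$
If $\zeta^2\lambda\le2(b+1)\log\lambda$, the exponent equals $\zeta^2\lambda-(b+1)\log\lambda+o(1)$. Along any subsequence where this inequality fails, both expressions tend to $+\infty$. ∎

## Appendix C. Proofs for Section 3.4

We first compute the null score, then locate the zero of the expected score, and finally show that both calibrations concentrate there.

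**Lemma C.1.** *Let $L=\log(1/a)$.*

*(i) If $a\to0$ and $\zeta^2L\to t<\infty$, put $h=AM(t)L^{-b-1}$. Then $\mathbb E_0T_a^2\sim ah$, and $P_0(ag>y)\sim ah/y$ for each $y>0$.*

*(ii) If $a\to0$ and $\zeta^2/v(L)\to r<\infty$, then $L^b\Psi(a)\to AS(r)$.*

*(iii) For $a\le a_0$, we have $\mathbb E_0T_a^2\ge caL^{-b-1}$. If also $\zeta^2L$ is bounded, then $\mathbb E_0\min(1,aG)\le Ka$.*

**Proof.** (i) For fixed $s$, Proposition 2.1 and (4) give
$$
ag(z_a+s)\to e^s,\qquad (f_0D)(z_a+s)\sim ah\,e^{-s}.
$$
For $0\le s\le z_a$, (3) and the definition of $G$ give
$$
P_0(z>z_a+s)+\int_0^{z_a-s}a^2G^2f_0D\,dz\le Ke^{-s/2}aL^{-b-1}. \tag{6}
$$
We may therefore pass to the limit under the integrals. The claims follow from $\int_{\log y}^\infty e^{-s}ds=1/y$ and $\int_{-\infty}^\infty e^{s}(1+e^s)^{-2}ds=1$.

(ii) Use $|g/(1+ag)-g|\le KaG^2$ below $z_a$ and $g/(1+ag)\le1/a$ above it. By (6),
$$
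\Psi(a)=\int_0^{z_a}gf_0\,dz+\int_0^{z_a}gf_0(D-1)\,dz+O(L^{-b-1}).
$$
The first integral equals $-\int_{z_a}^\infty gf_0\sim-AL^{-b}/b$. Call the second integral $J$.

If $b<1$, the range $z\le1$ contributes $O(\zeta^2)=o(L^{-b})$. On the remaining range substitute $z=Ls$. Since $|D-1|\le K\zeta^2z$, the rescaled integrand is dominated by $Ks^{-b}$. Hence $L^bJ\to AI(rt_*)$.

If $b\ge1$, then $\zeta^2L\to0$, and (4) gives
$$
J=\zeta^2\int_0^{z_a}gf_0(z-\tfrac12)\,dz+O(\zeta^4L).
$$
The remainder is $o(L^{-b})$. For $b=1$, the integral is asymptotic to $A\log L$. For $b>1$, Fubini's theorem shows that it converges to
$$
\int_0^1\frac{u\,\nu(u)}{2(1-u)}\,du=\frac{c_0}{2}B(2-\gamma,b-1).
$$
In both cases the definition of $v$ gives $L^bJ\to Ar/b$.

(iii) The first bound follows from $T_a\ge1/2$ on $\{z>z_a\}$ and $D\ge1/2$. For the second, $D$ is bounded on $[0,2L]$, $\int Gf_0<\infty$, and $P_0(z>2L)\le Ka$. ∎

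Define the expected score
$$
\Lambda(a)=\mathbb ET_a/a=(1-p)\Psi(a)+p\,\mathbb E_1T_a/a .
$$
Lemma C.1(iii) gives
$$
\Lambda'(a)=-\mathbb ET_a^2/a^2\le-c\,a^{-1}\{\log(1/a)\}^{-b-1}. \tag{7}
$$

**Lemma C.2.** *For large $n$, $\Lambda$ has a unique zero $a_*$ in $(0,a_0]$, and*
$$
\begin{aligned}
a_*&\sim\beta p\lambda^b/\{A|S(r)|\} &&\text{if } r<1,\\
\log(1/a_*)&\sim\lambda &&\text{if } r=1,\\
\log(1/a_*)&\sim L_* &&\text{if } r>1.
\end{aligned}
$$
*In every case $a_*\to0$, $a_*\ge cp$, and $\zeta^2\log(1/a_*)$ has a finite limit.*

**Proof.** By (7), it suffices to find sign changes. By (5), $\mathbb E_1T_a\to\beta$ whenever $\log(1/a)\sim\lambda$.

If $r<1$, Lemma C.1(ii) gives $\lambda^b\Lambda(sp\lambda^b)\to AS(r)+\beta/s$ for each $s>0$. This proves the first case.

The function $v$ is regularly varying with index $-\bar b$. If $r>1$, then $L_*\to\infty$ and $L_*/\lambda\to r^{-1/\bar b}<1$. Take $L=sL_*$ with $s$ near one. The signal term is $O(pe^L)=o(L^{-b})$, so $L^b\Lambda(e^{-L})\to AS(s^{\bar b})$. This limit changes sign at $s=1$.

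If $r=1$, the same argument gives $\Lambda(p^s)<0$ eventually, for every $s<1$. Also, $\Psi\ge-K$, so $\Lambda(cp)\ge-K+\beta/(2c)>0$ for small $c$. The final assertions follow in each case. ∎

Write $\ell_n(a)=\sum_i\log(m_a/\phi)(X_i)$.

**Lemma C.3.** *Fix $\eta\in(0,1/2)$. With overwhelming probability, every REML estimate satisfies $|\hat a/a_*-1|\le\eta$, and the HB posterior gives mass $O(e^{-n^c})$ to $\{|a/a_*-1|>\eta\}$.*

**Proof.** Put $\Delta=na_*\{\log(1/a_*)\}^{-b-1}$, so that $\Delta\ge n^c$. We show that
$$
\ell_n(a)\le\ell_n(a_*)-c_\eta\Delta\quad\text{whenever }|a/a_*-1|>\eta. \tag{8}
$$
Decrease $\delta$ in (2), if necessary, so that $\epsilon(1+2\delta)<1$.

*The range $a_*/2\le a\le a_0$.* Here $|T_a|\le K\min(1,aG)$, and $\mathbb E\min(1,aG)\le Ka$ by Lemmas C.1 and C.2. Bernstein's inequality gives
$$
\Big|\frac1n\sum_iT_a(z_i)-a\Lambda(a)\Big|\le a^{1+\delta},\qquad \frac1n\sum_i\min\{1,aG(z_i)\}\le Ka, \tag{9}
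$$
except with probability $O\{\exp(-cna^{1+2\delta})\}$. The summands are $Kn$-Lipschitz in $a$. A grid of mesh $n^{-4}$ therefore makes (9) hold simultaneously on this range, up to constants, with overwhelming probability.

The function $\tilde\ell_n(a)=\sum_i\log\{1+ag(z_i)\}$ has derivative $\sum_iT_a(z_i)/a$. By (2) and (9),
$$
\frac{\ell_n(a)-\ell_n(a_*)}{n}=\int_{a_*}^a\Lambda(s)\,ds+O(a^{1+\delta}). \tag{10}
$$
The integral equals $\int_{a_*}^a(a-s)\Lambda'(s)\,ds$. By (7), it is at most
$$
-c\min\{1,(a/a_*-1)^2\}\;a\{\log(1/a)\}^{-b-1}.
$$
For $a\ge2a_*$, this dominates the error in (10) once $a_0$ is fixed small enough. For $a\le2a_*$ with $|a/a_*-1|>\eta$, it dominates for large $n$. Thus (8) holds on this range.

*The range $a<a_*/2$.* By (7) and (9), $\tilde\ell_n'(a_*/2)>0$. Concavity then gives $\tilde\ell_n(a)\le\tilde\ell_n(a_*/2)$. The error in (2) increases with $a$, so its sum over $i$ is $O(na_*^{1+\delta})=o(\Delta)$. Hence (8) follows from its validity at $a_*/2$.

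*The range $a>a_0$.* The prior gives probability at least $c$ to $\{\sigma^2\ge1\}$, so $\int\cos(x)m_a(x)\,dx\le e^{-1/2}-c$. Thus $m_a$ is bounded away from $\phi$ in total variation, and Pinsker's inequality gives $\int\phi\log(m_a/\phi)\le-c$.

The function $\log(m_a/\phi)$ is $1$-Lipschitz in $z$. Therefore
$$
\ell_n(a)/n\le-c+\int_0^\infty|F_n-F_0|\,dz,
$$
where $F_n$ is the empirical distribution function of the $z_i$ and $F_0'=f_0$.

Let $F$ be the true distribution function of $z_i$. Then $\int|F-F_0|\to0$, because $\mathbb E\theta_i^2\to0$. With overwhelming probability, $\max_i z_i\le n^{1/4}$ and, by the Dvoretzky–Kiefer–Wolfowitz inequality, $\sup|F_n-F|\le n^{-1/3}$. These bounds imply $\int|F_n-F|\to0$. Hence $\ell_n(a)\le-cn$ on this range, whereas $\ell_n(a_*)\ge-Kna_*$. This completes the proof of (8).

The REML assertion is immediate. On $[a_*,a_*(1+1/n)]$, (10) gives $\ell_n(a)\ge\ell_n(a_*)-o(\Delta)$, and this interval has prior mass at least $n^{-K}$. Together with (8), this proves the posterior assertion. ∎

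**Proof of Theorem 3.2.** Let $W_i$ be the weight used by either test. Since $|a\,\partial_aT_a|\le K$, Proposition 2.1 and Lemma C.3 show that, for every $\eta>0$,
$$
\max_i|W_i-T_{a_*}(z_i)|\le\eta
$$
with overwhelming probability. So for every $\eta\in(0,1)$, the rejection set lies between $\{i:a_*g(z_i)>1+\eta\}$ and $\{i:a_*g(z_i)>1-\eta\}$ with overwhelming probability.

Let $V$ and $U$ count false and true rejections. They are sandwiched between binomial variables with means at least $n^c$. Lemma C.1(i), (5) and Chernoff's bound give
$$
V\sim na_*h,\qquad U\sim np\beta\quad(r\le1),\qquad U\le2np\quad(r>1), \tag{11}
$$
where $h$ is evaluated at $a_*$. Each equivalence holds to any fixed relative accuracy with overwhelming probability. It therefore transfers to
$$
R=\mathbb EV+np-\mathbb EU,\qquad \mathrm{FDR}=\mathbb E\{V/\max(1,V+U)\}.
$$

If $r<1$, Lemma C.2 gives $V/U\sim M(t)/\{|S(r)|\lambda\}$, which proves (i). If $r>1$, it gives
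$$
V=n\exp\{-(1+o(1))L_*\}=np^{\,r^{-1/\bar b}+o(1)}\gg np,
$$
which proves (ii). ∎

**Proof of Theorem 3.3.** Put $a_1=\beta p/h_n$. By Lemma C.1(i), $\Psi'(a)=-\mathbb E_0T_a^2/a^2\sim-h_n/a$, uniformly for $a/a_1$ in compact subsets of $(0,\infty)$. Hence, for each $s>0$,
$$
\Lambda(sa_1)/h_n=(1-p)(\omega_n-\log s)+1/s+o(1).
$$
Since $\Lambda$ is decreasing, $a_*/a_1\to y$. By (11), $V/U\sim a_*/a_1$, which gives both limits. The characterization of ABOS follows by passing to subsequences.

Finally, hold $h_n$ fixed and set $\zeta^2=(1\pm\eta)v(\lambda)$. Lemma C.1(ii) gives $\omega_n\to\pm\infty$. Since $\omega_n$ is continuous in $\zeta$, every real value is attained along some sequence with $r=1$. ∎

## Appendix D. Proofs for Section 4

**Proof of Theorem 4.1.** For large $n$ we have $k\in[1/2,1]$, and all constants below are uniform in $b$ and in $a\in[1/n,1]$. For the NBP prior,
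$$
\frac{m_a}{\phi}=\frac{B(a,k)}{B(a,b)}H_a(z),\qquad H_a(z)=\int_0^1\frac{u^{a-1}(1-u)^{k-1}e^{uz}}{B(a,k)}\,du=\sum_{j\ge0}\frac{(a)_j}{(a+k)_j}\frac{z^j}{j!}.
$$
The integral gives $H_a'\asymp aG$, and hence $H_a\asymp1+aG$. Applying the same estimate with $k+1$ in place of $k$ gives the second of the bounds
$$
w_a\le KaG,\qquad 1-w_a\le\frac K{aG}+\frac K{1+z}. \tag{12}
$$

Put $Q_a=1-1/H_a$. For $j\ge1$, the logarithmic derivative in $a$ of $(a)_j/(a+k)_j$ is
$$
\sum_{l<j}\Big(\frac1{a+l}-\frac1{a+k+l}\Big)\in\Big[\frac1{3a},\frac1a\Big].
$$
By concavity of the digamma function, the logarithmic derivative of $B(a,k)/B(a,b)$ lies between $-1/(a+b)$ and $-1/\{2(a+b)\}$. With $\tau(a)=a/\{2(a+b)\}$, we obtain
$$
\frac13\sum_iQ_a(z_i)-\frac{na}b\ \le\ a\ell_n'(a)\ \le\ \sum_iQ_a(z_i)-n\tau(a). \tag{13}
$$
Splitting at $z=2\log n$, and using (3) and the hypothesis on $b_n$, gives
$$
\mathbb E_0\min(1,aG)\le Ka\,n^{2K_0\zeta^2}\log\log n+n^{-3/2}\le a\,b^{-1/4}. \tag{14}
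$$

*Upper bound for $a$.* If $16pb\le a\le\sqrt b$, then $\tau(a)\ge7p$ and $\tau(a)\ge a/(4\sqrt b)$. Since $Q_a\le K\min(1,aG)$, (14) gives $\mathbb EQ_a\le p+o(\tau(a))$. If $a\ge\sqrt b$, then $\tau(a)\to1/2$ uniformly, while
$$
\mathbb EQ_a\le\mathbb E(1-e^{-z})\to1-2^{-1/2}<0.3 .
$$
So $\mathbb EQ_a\le2\tau(a)/3$ on both ranges. Chernoff's bound, a grid as in Lemma C.3, and (13) give $a\ell_n'(a)\le-np$ on $[16pb,1]$ with overwhelming probability.

*Lower bound for $a$.* By (5), with overwhelming probability at least $cnp$ observations have $z_i\ge2\log n$. For these observations, $Q_a(z_i)\ge1/2$ for all $a\ge1/n$. Hence (13) gives $a\ell_n'(a)\ge c'np$ on $[1/n,c'pb]$, for some $c'>0$.

Since $pb\gg1/n$, these derivative bounds place the REML estimate, and all but $O(e^{-n^c})$ of the posterior mass, in an interval $[cpb,Kpb]$.

By (12), a rejection then requires $pb\,G(z_i)\ge c$. By (14), this has null probability at most $Kpb^{3/4}=o(p)$. Since $b=p^{o(1)}$, (12) also shows that every $z_i>(1+\eta)\lambda$ is rejected, for each fixed $\eta>0$. The theorem follows from (5) and Proposition 3.1. ∎

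**Proof of Theorem 4.2.** For the NBP prior,
$$
\partial_zw_a=\operatorname{Var}(u\mid x)>0,\qquad \partial_aw_a=\partial_a\partial_z\log m_a=\operatorname{Cov}(u,\log u\mid x)>0 .
$$
Thus increasing any $|X_j|$ increases the posterior of $a$ in likelihood ratio order, and cannot decrease the largest REML estimate or the ES estimate. No weight decreases, so all four tests are monotone, with the largest maximizer used for REML.

Now consider a monotone procedure that is ABOS at $\zeta=0$. Under $\zeta=0$, let $q(x)$ be the average over $i$ of the probability of rejecting $H_{0i}$ given $|X_i|=x$. This function is nondecreasing. Fix $\eta>0$ and put $x_n=\sqrt{2(1+\eta)\lambda}$. The expected number of missed signals is at least
$$
np\{1-q(x_n)\}P_1(|X|\le x_n).
$$
By (5), the last factor has a limit strictly greater than $1-\beta$. The ABOS property therefore forces $\liminf q(x_n)>0$.

Passing to normal null means with variance $\zeta^2$ amounts to multiplying each null observation by $\sqrt{1+\zeta^2}$. Monotonicity shows that the conditional rejection probabilities cannot decrease. The expected number of false rejections is therefore at least
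$$
n(1-p)\,q(x_n)\cdot2\big\{1-\Phi\big(x_n/\sqrt{1+\zeta^2}\big)\big\}=np^{(1+\eta)/(1+\zeta^2)+o(1)} .
$$
Let $\eta\downarrow0$. Accepting every hypothesis shows that $R_{\rm Opt}\le np$, which completes the proof. ∎
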